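\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short convergence proof for the accelerated proximal PRS-SQP
algorithm with dual ascent-descent procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual updates can increase the augmented Lagrangian, so nonconvex splitting
methods are usually analyzed through a modified merit function. Jin, Ma and
Jian followed this route for their Peaceman-Rachford splitting sequential
quadratic programming (PRS-SQP) algorithm. We give a shorter proof of its
strong convergence, under the same parameter conditions. The decreasing
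quantity is the tail sum of the squared steps, and the gradient at an iterate
is bounded by the step that leaves it. One telescoping inequality then gives
finite length and leads directly to the convergence rates. The
Kurdyka-{\L}ojasiewicz (KL) property is needed at only one cluster point, for
any one of the merit function, the augmented Lagrangian and the objective. A
smooth example shows that the KL property of the two component functions alone,
which is the literal wording of the original theorem, is not sufficient.
\end{abstract}

\section{Introduction}\label{sec1}
We study the composite problem
\begin{equation}\label{op}
\min_x\ F(x):=f(x)+g(Ax),
\end{equation}
in which $f:\mathbb{R}^{n_1}\to\mathbb{R}$ and $g:\mathbb{R}^{n_2}\to\mathbb{R}$
are continuously differentiable, possibly nonconvex, and
$A\in\mathbb{R}^{n_2\times n_1}$. Splitting methods work with the equivalent form
\begin{equation}\label{P}
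\min_{x,y}\{f(x)+g(y),\ {\rm s.t.}\ Ax=y\}
\end{equation}
and its augmented Lagrangian function (ALF)
\[
L_\beta(w)=f(x)+g(y)-\lambda^\top(Ax-y)+\frac\beta2\|Ax-y\|^2,
\qquad w=(x,y,\lambda).
\]
The HAP-PRS-SQP algorithm of Jin, Ma and Jian \cite{JMJ} takes an accelerated
SQP step in each of $x$ and $y$. Each is followed by a dual update, whose
stepsize may have either sign. Their main result \cite[Theorem 2]{JMJ} is that,
under a KL hypothesis, bounded iterates have finite length and converge to a
Karush-Kuhn-Tucker (KKT) point. Since the ALF need not decrease, the proof works
with a merit function $\hat L_\beta$ on a larger space. Two questions arise:
\begin{itemize}
\item Can convergence be obtained directly from the nonmonotone ALF?
\item Which function has to satisfy the KL property?
\end{itemize}
We recall two lines of earlier work before answering them.

\subsection{Merit function methods}
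The standard scheme \cite{ABS,BST} combines sufficient decrease with a bound on
the gradient at the \emph{new} iterate. The KL inequality then bounds the square
of a step in terms of earlier steps. These are absorbed by the
arithmetic-geometric mean inequality and summation, and the rates come from a
further recursion \cite{AB}. See \cite{LP15,BN,LDWW} for applications to
augmented Lagrangian methods. The only proof for HAP-PRS-SQP known to us, that
of \cite{JMJ}, is of this type. It establishes descent of $\hat L_\beta$,
constancy of $\hat L_\beta$ on the cluster set, and a three-term bound on
$\nabla\hat L_\beta$. It then applies the uniform KL lemma of \cite{BST}, and
for the rates it reaches a two-step recursion whose analysis is cited.

Recent abstract theorems allow approximate or nonmonotone descent
\cite{QMLM,XLP,LMS}. Those of \cite{XLP} often apply to the original objective,
and those of \cite{LMS} need the KL property at only one cluster point. They are
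designed for much broader settings, and we do not use them.

\subsection{{\L}ojasiewicz arguments for smooth dynamics}
{\L}ojasiewicz \cite{Loj} bounded the length of a gradient trajectory by the
decrease of a concave function of the energy, which traps the trajectory near a
cluster point. Absil, Mahony and Andrews \cite{AMA} carried this over to
monotone descent methods by pairing each step with the gradient at its
\emph{starting} point. For parabolic equations, Feireisl and Simondon \cite{FS}
deduced integrability of a function from a bound on its $L^2$ tail by a power of
its current value. Our proof combines these three ideas.

\subsection{Contributions}
Let $a_k=\|w_{k+1}-w_k\|$ and $T_k=\sum_{j\ge k}a_j^2$, and let $w_*$ be a
cluster point. We observe that HAP-PRS-SQP satisfies
\[
\|\nabla L_\beta(w_k)\|\le Ca_k,\qquad
T_k\le C\max\{L_\beta(w_k)-L_\beta(w_*),\,a_k^2\}.
\]
Neither estimate involves an earlier step, and $T_k-T_{k+1}=a_k^2$ holds by
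definition. The KL inequality therefore gives $a_k\le\psi(T_k)-\psi(T_{k+1})$
for an explicit function $\psi$. This removes the merit function and its
gradient, the study of the cluster set, the uniform KL lemma, the absorption of
earlier steps and the two-step recursion. We keep three elementary computations
from \cite{JMJ} and prove them again: the stepsize bound, the effect
\eqref{ident} of the dual updates, and the multiplier bound \eqref{dual}.

The KL hypothesis needs a correction. Theorem 2 of \cite{JMJ} is worded for KL
functions $f$ and $g$, whereas its proof uses the KL property of $\hat L_\beta$.
The latter holds when $f$ and $g$ are semi-algebraic or subanalytic, the cases
named there. Read literally, however, the statement is false, as we show by an
example. We prove it under the hypothesis that the original proof uses, required
at one point only, and also when just $L_\beta$ or $F$ has the KL property.

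Section \ref{sec2} fixes notation and Section \ref{sec3} recalls the algorithm.
The proof is in Section \ref{sec4}. Section \ref{sec5} contains the example,
which the proof does not use, and Section \ref{sec6} concludes.

\section{Preliminaries}\label{sec2}
\textbf{Notation.} Vectors carry the Euclidean norm and matrices the operator
norm. We write $\|d\|_S^2=d^\top Sd$, and $\Delta z_k=z_{k+1}-z_k$ for any
sequence $\{z_k\}$.

\begin{lemma}[\cite{Nes}]\label{taylor}
If $\nabla q$ is $M$-Lipschitz on the segment $[z,z+d]$, then
$|q(z+d)-q(z)-\nabla q(z)^\top d|\le\frac M2\|d\|^2$.
\end{lemma}

\begin{definition}[KL property \cite{ABS}]
A $C^1$ function $q$ has the KL property at $\bar z$ if there are
$\epsilon,\mu>0$ and a continuous concave $\varphi:[0,\mu)\to\mathbb{R}_+$, of
class $C^1$ on $(0,\mu)$ with $\varphi(0)=0$ and $\varphi'>0$, such that
\[
\varphi'(q(z)-q(\bar z))\,\|\nabla q(z)\|\ge1
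\quad\text{whenever }\|z-\bar z\|<\epsilon,\ \ 0<q(z)-q(\bar z)<\mu .
\]
It is a KL function if this holds at every point.
\end{definition}

The gradient of the ALF has the components
\begin{equation}\label{grad}
\begin{gathered}
\nabla_xL_\beta=\nabla f(x)-A^\top(\lambda-\beta(Ax-y)),\\
\nabla_yL_\beta=\nabla g(y)+\lambda-\beta(Ax-y),\qquad
\nabla_\lambda L_\beta=y-Ax .
\end{gathered}
\end{equation}

\begin{definition}
A pair $(x,y)$ is a KKT point of \eqref{P} with multiplier $\lambda$ if
$\nabla f(x)=A^\top\lambda$, $\nabla g(y)=-\lambda$ and $Ax=y$. By \eqref{grad},
this is equivalent to $\nabla L_\beta(x,y,\lambda)=0$.
\end{definition}

\section{Algorithm description}\label{sec3}
The parameters of \cite[Algorithm 1]{JMJ} are $\rho,\nu\in(0,1)$,
$\alpha\in(-1,\frac1\rho-1)$, $\beta,\ell,\sigma>0$, and $r,s\in\mathbb{R}$ with
$r+s\ne0$. It uses symmetric approximations $H_k^x$, $H_k^y$ of the Hessians of
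$f$, $g$, positive definite for $k=0$, such that
\[
\mathcal H_k^x:=H_k^x+\beta A^\top A+\ell I\succ0,\qquad
\mathcal H_k^y:=H_k^y+(\beta+\sigma)I\succ0 .
\]
Its quadratic subproblems are unconstrained, and the acceleration multiplies
their steps by $1+\alpha$. One iteration is therefore
\begin{subequations}\label{alg}
\begin{align}
x_{k+1}&=x_k+t_k^xd_k^x, &
\mathcal H_k^xd_k^x&=-(1+\alpha)\nabla_xL_\beta(w_k),\label{algx}\\
\lambda_{k+\frac12}&=\lambda_k-r\beta u_k, & u_k&:=Ax_{k+1}-y_k,\\
y_{k+1}&=y_k+t_k^yd_k^y, & \mathcal H_k^yd_k^y&=-(1+\alpha)p_k,\label{algy}\\
\lambda_{k+1}&=\lambda_{k+\frac12}-s\beta v_k, &
v_k&:=Ax_{k+1}-y_{k+1},\label{algl}
\end{align}
\end{subequations}
where
\begin{equation}\label{p}
p_k:=\nabla_yL_\beta(x_{k+1},y_k,\lambda_{k+\frac12})
=\nabla g(y_k)+\lambda_{k+\frac12}-\beta u_k .
\end{equation}
The stepsizes $t_k^x$ and $t_k^y$ are the largest $t\in\{1,\nu,\nu^2,\dots\}$
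satisfying, respectively,
\begin{equation}\label{ls}
\begin{aligned}
L_\beta(x_k+td_k^x,y_k,\lambda_k)
&\le L_\beta(w_k)-\rho t\|d_k^x\|_{\mathcal H_k^x}^2,\\
L_\beta(x_{k+1},y_k+td_k^y,\lambda_{k+\frac12})
&\le L_\beta(x_{k+1},y_k,\lambda_{k+\frac12})-\rho t\|d_k^y\|_{\mathcal H_k^y}^2 .
\end{aligned}
\end{equation}
They exist because in each block the directional derivative is
$-\|d\|_{\mathcal H}^2/(1+\alpha)$ and $\rho<1/(1+\alpha)$. The algorithm stops
if $w_{k+1}=w_k$. In that case we repeat the last iteration forever, so that
$\{w_k\}$ is always infinite.

\section{Convergence analysis}\label{sec4}
The two assumptions below are those of \cite{JMJ}.

\begin{assumption}\label{A1}
(i) $\{w_k\}$ is bounded, $\|H_k^x\|\le\eta^x$ and $\|H_k^y\|\le\eta^y$.

(ii) $H_k^x\succeq\underline\lambda^xI$ and $H_k^y\succeq\underline\lambda^yI$,
where $\eta_1^x:=\underline\lambda^x+\beta\lambda_{\min}(A^\top A)+\ell>0$ and
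$\eta_1^y:=\underline\lambda^y+\beta+\sigma>0$.

(iii) $\nabla f$ and $\nabla g$ are locally Lipschitz.
\end{assumption}

Thus $\mathcal H_k^x\succeq\eta_1^xI$ and $\mathcal H_k^y\succeq\eta_1^yI$, and
the directions are bounded by \eqref{alg}. Let $L_f,L_g>0$ be Lipschitz
constants of $\nabla f,\nabla g$ on compact sets containing all segments
$[x_k,x_k+d_k^x]$ and $[y_k,y_k+d_k^y]$, respectively. Put
\begin{gather*}
\gamma=\nu\min\Big\{1,\frac{(\frac1{1+\alpha}-\rho)\eta_1^x}{L_f+\beta\|A\|^2},
\frac{(\frac1{1+\alpha}-\rho)\eta_1^y}{L_g+\beta}\Big\},\qquad
\kappa=\frac{\eta^y+\beta+\sigma}{1+\alpha},\qquad b=|r+s|\beta,\\
c_1=\frac6b(1-s)^2\beta^2\|A\|^2,\qquad c_2=\frac6b(s^2\beta^2+\kappa^2),\qquad
c_3=\frac6b(L_g^2+\beta^2+\kappa^2).
\end{gather*}
By \eqref{algy}, $\|p_k\|\le\kappa\|d_k^y\|$.

\begin{assumption}\label{A2}
$\delta^x:=\rho\gamma\eta_1^x-c_1>0$ and
$\delta^y:=\rho\gamma\eta_1^y-c_2-c_3-|rs|\beta^2/b>0$.
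\end{assumption}

The merit function of \cite{JMJ} is $\hat L_\beta(w,d)=L_\beta(w)+c_3\|d\|^2$,
evaluated at $\hat w_k=(w_k,d_{k-1}^y)$. We mention it only to state the results
in their original form. Recall that $a_k=\|\Delta w_k\|$ and
$T_k=\sum_{j\ge k}a_j^2$.

\begin{lemma}\label{lemG}
Under Assumption \ref{A1}, $t_k^x,t_k^y\ge\gamma$, and there is $C>0$ such that
\begin{equation}\label{G}
\|\nabla L_\beta(w_k)\|\le Ca_k\qquad\text{for all }k.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{taylor} and \eqref{algx}, for $t\in[0,1]$ the left side of the
first test in \eqref{ls} exceeds the right side by at most
\[
t\Big[\frac t2(L_f+\beta\|A\|^2)-\Big(\frac1{1+\alpha}-\rho\Big)\eta_1^x\Big]
\|d_k^x\|^2 .
\]
So every $t\le\gamma/\nu$ passes, and $t_k^x\ge\gamma$. The same argument with
$L_g+\beta$ and $\eta_1^y$ gives $t_k^y\ge\gamma$.

Hence $\|d_k^x\|,\|d_k^y\|\le a_k/\gamma$, and $\nabla_xL_\beta(w_k)$ and $p_k$
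are $\mathcal O(a_k)$ by \eqref{alg}. So is $u_k$, since
$(r+s)\beta u_k=s\beta\Delta y_k-\Delta\lambda_k$. Finally, by \eqref{grad} and
\eqref{p},
\[
\nabla_yL_\beta(w_k)=p_k+r\beta u_k+\beta A\Delta x_k,\qquad
\nabla_\lambda L_\beta(w_k)=A\Delta x_k-u_k. \qedhere
\]
\end{proof}

In the next lemma we sum the changes of the ALF from the index $k$ on and leave
the first dual step unestimated. This keeps $d_{k-1}^y$ out of the result.

\begin{lemma}\label{lemT}
Under Assumptions \ref{A1} and \ref{A2}, there is $C>0$ such that every cluster
point $w_*$ of $\{w_k\}$ satisfies
\begin{equation}\label{T}
T_k\le C\max\{L_\beta(w_k)-L_\beta(w_*),\,a_k^2\}\qquad\text{for all }k.
\end{equation}
In particular $T_0<\infty$, $T_k\to0$ and $\nabla L_\beta(w_*)=0$.
\end{lemma}
\begin{proof}
Since $\Delta\lambda_j=-\beta(ru_j+sv_j)$ and $\Delta y_j=u_j-v_j$, the two dual
updates of iteration $j$ change the ALF by
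\begin{equation}\label{ident}
r\beta\|u_j\|^2+s\beta\|v_j\|^2
=\frac{\|\Delta\lambda_j\|^2+rs\beta^2\|\Delta y_j\|^2}{(r+s)\beta}.
\end{equation}
By \eqref{ls}, the two primal updates lower it by at least
$\rho\gamma(\eta_1^x\|d_j^x\|^2+\eta_1^y\|d_j^y\|^2)$. Writing
$D_j=\delta^x\|d_j^x\|^2+\delta^y\|d_j^y\|^2$ and using
$\|\Delta y_j\|\le\|d_j^y\|$, we get
\begin{equation}\label{one}
L_\beta(w_j)-L_\beta(w_{j+1})\ge
D_j+c_1\|d_j^x\|^2+(c_2+c_3)\|d_j^y\|^2-\|\Delta\lambda_j\|^2/b .
\end{equation}
Next, \eqref{p} and \eqref{algl} give
\[
\lambda_{j+1}=(1-s)\beta Ax_{j+1}+s\beta y_{j+1}+p_j-\nabla g(y_j)-\beta y_j .
\]
Subtracting the same formula for $\lambda_j$, we find for $j\ge1$ that
\[
\|\Delta\lambda_j\|\le|1-s|\beta\|A\|\|d_j^x\|+(|s|\beta+\kappa)\|d_j^y\|
+(L_g+\beta+\kappa)\|d_{j-1}^y\| .
\]
The Cauchy-Schwarz inequality for these six terms yields
\begin{equation}\label{dual}
\|\Delta\lambda_j\|^2/b\le c_1\|d_j^x\|^2+c_2\|d_j^y\|^2+c_3\|d_{j-1}^y\|^2 .
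\end{equation}
Sum \eqref{one} over $k\le j<n$, using \eqref{dual} for $j>k$ and
$\|\Delta\lambda_k\|\le a_k$ for $j=k$:
\[
\sum_{j=k}^{n-1}D_j\le L_\beta(w_k)-L_\beta(w_n)+a_k^2/b .
\]
As $\delta^x,\delta^y>0$, \eqref{dual} also gives $a_j^2\le C_0(D_j+D_{j-1})$
for $j\ge1$ and a constant $C_0$. Letting $n\to\infty$ along a subsequence with
$w_n\to w_*$, we obtain
\[
T_k\le a_k^2+2C_0\big(L_\beta(w_k)-L_\beta(w_*)+a_k^2/b\big),
\]
which implies \eqref{T}. Then $T_0<\infty$, so $T_k\to0$ and $a_k\to0$, and
\eqref{G} gives $\nabla L_\beta(w_*)=0$.
\end{proof}

For completeness we record the subsequential result \cite[Theorem 1]{JMJ}. It is
not needed afterwards. The infimum starts at $k=1$ because $\lambda_0$ is
arbitrary, so that \eqref{dual} is not available for $j=0$.

\begin{theorem}[Global convergence]\label{thm1}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\Omega$ and $\hat\Omega$ be
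the cluster sets of $\{w_k\}$ and $\{\hat w_k\}$.

(i) $\sum_ka_k^2<\infty$, $d_k^x\to0$, $d_k^y\to0$, and $\nabla L_\beta=0$ on
$\Omega$.

(ii) $\Omega$ is nonempty and compact, $\hat\Omega=\Omega\times\{0\}$,
${\rm dist}(w_k,\Omega)\to0$ and ${\rm dist}(\hat w_k,\hat\Omega)\to0$.

(iii) On $\hat\Omega$, $\hat L_\beta$ equals
$\lim_k\hat L_\beta(\hat w_k)=\inf_{k\ge1}\hat L_\beta(\hat w_k)$.
\end{theorem}
\begin{proof}
Lemmas \ref{lemG} and \ref{lemT} give (i). Boundedness and $d_k^y\to0$ give
(ii). By \eqref{one} and \eqref{dual}, $\hat L_\beta(\hat w_k)$ is nonincreasing
for $k\ge1$, so (iii) follows by continuity.
\end{proof}

We now prove the main theorem.

\begin{theorem}[Strong convergence]\label{thm2}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $w_*$ be a cluster point of
$\{w_k\}$. Suppose that $\hat L_\beta$ has the KL property at $(w_*,0)$, or that
$L_\beta$ has it at $w_*$. Then $\sum_k\|w_{k+1}-w_k\|<\infty$, $w_k\to w_*$,
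and $(x_*,y_*)$ is a KKT point of \eqref{P} with multiplier $\lambda_*$.
\end{theorem}
\begin{proof}
The KKT claim is in Lemma \ref{lemT}. Setting $d=0$ in the KL inequality for
$\hat L_\beta$ gives the one for $L_\beta$, with the same $\varphi$. So let
$\epsilon,\mu,\varphi$ be KL data of $L_\beta$ at $w_*$. Shrink $\epsilon$ so
that $L_\beta<L_\beta(w_*)+\mu$ on $B=\{w:\|w-w_*\|<\epsilon\}$. If some $T_k=0$,
the sequence is eventually constant, so assume that all $T_k>0$. Take one $C$
for \eqref{G} and \eqref{T}, and define on $[0,C\mu)$ the concave function
\[
\psi(t)=C^2\varphi(t/C)+2\sqrt{Ct},\qquad\text{so that}\quad
\psi'(t)=C\varphi'(t/C)+\sqrt{C/t}.
\]
Let $w_k\in B$ and $T_k<C\mu$. If $T_k\le Ca_k^2$, then $a_k\sqrt{C/T_k}\ge1$.
Otherwise \eqref{T} gives $T_k/C\le L_\beta(w_k)-L_\beta(w_*)$. Since $\varphi'$
is nonincreasing, \eqref{G} and the KL inequality then yield
\[
Ca_k\,\varphi'(T_k/C)\ge
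\|\nabla L_\beta(w_k)\|\,\varphi'\big(L_\beta(w_k)-L_\beta(w_*)\big)\ge1 .
\]
In both cases
\begin{equation}\label{key}
a_k\,\psi'(T_k)\ge1 .
\end{equation}
Multiply by $a_k$, and use $a_k^2=T_k-T_{k+1}$ and concavity:
\begin{equation}\label{tel}
a_k\le\psi'(T_k)(T_k-T_{k+1})\le\psi(T_k)-\psi(T_{k+1}).
\end{equation}
Choose $m$ with $T_m<C\mu$ and $\|w_m-w_*\|+\psi(T_m)<\epsilon$. If
$w_m,\dots,w_k\in B$, summing \eqref{tel} gives $\|w_{k+1}-w_m\|\le\psi(T_m)$,
so $w_{k+1}\in B$. Hence \eqref{key} and \eqref{tel} hold for all $k\ge m$. Thus
$\sum_ka_k<\infty$, the sequence converges to its cluster point $w_*$, and
\begin{equation}\label{dist}
\|w_k-w_*\|\le\sum_{j\ge k}a_j\le\psi(T_k)\qquad(k\ge m).\qedhere
\end{equation}
\end{proof}

The rates of \cite[Theorem 3]{JMJ} follow from \eqref{key} and \eqref{dist}.

\begin{theorem}[Convergence rates]\label{thm3}
In Theorem \ref{thm2}, let $\varphi(t)=ct^{1-\vartheta}$ with $c>0$ and
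$\vartheta\in[0,1)$.

(i) The case $\vartheta=0$, for which \cite{JMJ} asserts finite termination,
cannot occur.

(ii) If $\vartheta\in(0,\frac12]$, then $\|w_k-w_*\|=\mathcal O(\tau^k)$ for
some $\tau\in(0,1)$.

(iii) If $\vartheta\in(\frac12,1)$, then
$\|w_k-w_*\|=\mathcal O(k^{\frac{1-\vartheta}{1-2\vartheta}})$.
\end{theorem}
\begin{proof}
(i) Near $w_*$ we have $c\|\nabla L_\beta\|<1$, so $\vartheta=0$ would make $w_*$
a local maximizer of $L_\beta$. Let $e$ be a unit vector and $M$ a Lipschitz
constant of $\nabla g$ near $y_*$. For small $t>0$, the KKT conditions and Lemma
\ref{taylor} give the contradiction
\[
L_\beta(x_*,y_*+te,\lambda_*+Mte)-L_\beta(w_*)\ge\tfrac12(M+\beta)t^2>0 .
\]

(ii), (iii) We may again assume that all $T_k>0$. Put
$\theta=\max\{\vartheta,\frac12\}$. As $t\downarrow0$,
$\psi(t)=\mathcal O(t^{1-\theta})$ and $\psi'(t)=\mathcal O(t^{-\theta})$. So
\eqref{dist} and \eqref{key} give, for some $c'\in(0,1)$ and all large $k$,
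\[
\|w_k-w_*\|=\mathcal O(T_k^{1-\theta}),\qquad
T_k-T_{k+1}=a_k^2\ge c'T_k^{2\theta}.
\]
If $\theta=\frac12$, then $T_{k+1}\le(1-c')T_k$, which proves (ii). If
$\theta>\frac12$, convexity of $t^{1-2\theta}$ gives
\[
T_{k+1}^{1-2\theta}-T_k^{1-2\theta}
\ge(2\theta-1)T_k^{-2\theta}(T_k-T_{k+1})\ge(2\theta-1)c'.
\]
Hence $T_k=\mathcal O(k^{1/(1-2\theta)})$, which proves (iii).
\end{proof}

The KL hypothesis can also be placed on the objective of \eqref{op}.

\begin{corollary}\label{cor}
Theorems \ref{thm2} and \ref{thm3} (ii), (iii) remain true if the KL property is
assumed for $F$ at $x_*$ instead.
\end{corollary}
\begin{proof}
With $v=Ax-y=-\nabla_\lambda L_\beta(w)$, \eqref{grad} gives
\begin{align*}
\nabla F(x)&=\nabla_xL_\beta(w)+A^\top\nabla_yL_\beta(w)
+A^\top\big(\nabla g(y+v)-\nabla g(y)\big),\\
F(x)-L_\beta(w)&=\big[g(y+v)-g(y)-\nabla g(y)^\top v\big]
+\nabla_yL_\beta(w)^\top v+\tfrac\beta2\|v\|^2 .
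\end{align*}
Since $\nabla g$ is Lipschitz on bounded sets, \eqref{G} and Lemma \ref{taylor}
show that $\|\nabla F(x_k)\|=\mathcal O(a_k)$ and
$|F(x_k)-L_\beta(w_k)|=\mathcal O(a_k^2)$. Also $F(x_*)=L_\beta(w_*)$. Thus
\eqref{G} and \eqref{T} hold for the function $w\mapsto F(x)$, with a larger $C$.
Apart from the KL inequality, \eqref{key}--\eqref{dist} used only these two
estimates.
\end{proof}

\begin{remark}
(i) A $C^1$ function that is semi-algebraic, subanalytic, or definable in an
o-minimal structure is a KL function \cite{Kur,BDL}. If $f$ and $g$ belong to
the same one of these classes, so does $L_\beta$, and Theorem \ref{thm2} applies.

(ii) For $r,s\le0$, the dual descent case treated separately in \cite{JMJ},
Assumption \ref{A2} is unnecessary. Indeed, \eqref{ident} is then at most
$-\|\Delta\lambda_j\|^2/b$, so
\[
L_\beta(w_j)-L_\beta(w_{j+1})\ge
\min\{\rho\gamma\eta_1^x,\rho\gamma\eta_1^y,1/b\}\,a_j^2 .
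\]
Summation gives \eqref{T}, and Theorems \ref{thm2} and \ref{thm3} follow as
before.

(iii) The square root in $\psi$ plays the part of the known rules for adding a
quadratic term to a KL function; see \cite[Theorem 3.6]{LP18} and
\cite[Corollary 2.1]{XLP}.
\end{remark}

\section{A counterexample}\label{sec5}
Sums of KL functions need not be KL functions; see, e.g.,
\cite[Section 6.2.2]{DHP}. We show that this affects the conclusion of Theorem
\ref{thm2}, and not only its proof. The construction is a variant of the
``Mexican hat'' of \cite{AMA}. Nonconvergent examples for other splitting
methods appear in \cite{Tao}.

\begin{proposition}
There are $C^\infty$ KL functions $f,g$, a matrix $A$ and a run of HAP-PRS-SQP
satisfying Assumptions \ref{A1} and \ref{A2}, with $H_k^x-\nabla^2f(x_k)\to0$
and $H_k^y-\nabla^2g(y_k)\to0$, such that $\{x_k\}$ does not converge.
\end{proposition}
\begin{proof}
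\emph{A spiral.} On $\mathbb{R}^2$ let $h(z)=0$ for $\|z\|\le1$, and
\[
h(z)=e^{-1/\xi}\Big(1-\frac{\sin(\omega-1/\xi)}{1+\xi^4}\Big)
\quad\text{for } z=e^\xi(\cos\omega,\sin\omega),\ \xi>0 .
\]
Then $h\in C^\infty$, and all its derivatives vanish on the closed unit disc.
The flow $\dot z=-\nabla h(z)$ reads
$(\dot\xi,\dot\omega)=-e^{-2\xi}(\partial_\xi h,\partial_\omega h)$. On the
curve $\omega=1/\xi$,
\[
(\partial_\xi h,\partial_\omega h)=\frac{e^{-1/\xi}}{1+\xi^4}\,(\xi^2,-1)
\]
is nonzero and tangent to the curve. So this curve is a trajectory, along which
$\xi\downarrow0$, $\omega\to\infty$ and $\dot\omega\to0$ as time tends to
infinity.

\emph{Sampling.} Let $\epsilon_0=\frac12$, $\epsilon_k=0$ for $k\ge1$, and
$\tau_k=1/(10+\epsilon_k)$. Take $z_0$ on the spiral, and obtain $z_{k+1}$ by
following the flow from $z_k$ for time $\tau_k$. Every point of the unit circle
is then a cluster point of $\{z_k\}$. The numbers
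$M_k=\max\{\|\nabla^2h(z)\|:\|z\|\le\|z_k\|\}$ decrease to $0$, and we choose
$z_0$ so that $M_0<\frac14$.

Let $V_k$ be the largest speed between $z_k$ and $z_{k+1}$. Since
$\ddot z=-\nabla^2h(z)\dot z$, every velocity on this arc is within
$\tau_kM_kV_k$ of the mean velocity $\Delta z_k/\tau_k$. Hence
$\|\Delta z_k\|\ge\tau_kV_k/2>0$, and $e_k:=-\nabla h(z_k)-\Delta z_k/\tau_k$
satisfies $\|e_k\|\le2M_k\|\Delta z_k\|$. Let $B_k$ be a multiple of a reflection
with $B_k\Delta z_k=e_k$. Then $B_k$ is symmetric and
\begin{equation}\label{Bk}
\|B_k\|\le2M_k<\tfrac12,\qquad (B_k+\tau_k^{-1}I)\Delta z_k=-\nabla h(z_k).
\end{equation}

\emph{The run.} For $x=(z,\zeta)\in\mathbb{R}^2\times\mathbb{R}$ set
\[
f(x)=h(z)+\zeta,\qquad g(y)=-y,\qquad Ax=\zeta .
\]
Both gradients have norm at least $1$ everywhere, so $f$ and $g$ are KL
functions with $\varphi(t)=t$. Choose $\alpha=0$, $\rho=\nu=\frac12$,
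$\beta=s=1$, $\ell=\sigma=10$, $r=2000$, and
\[
H_k^x={\rm diag}(B_k,0)+\epsilon_kI,\qquad H_k^y=\epsilon_k .
\]
These matrices are positive definite for $k=0$. We may take $\eta^x=\eta^y=1$,
$\underline\lambda^x=\underline\lambda^y=-1$ and, on $\{\|z\|\le\|z_0\|\}$,
$L_f=L_g=1$. Then $\eta_1^x=9$, $\eta_1^y=10$, $\kappa=12$, $\gamma=\nu$, and
\[
\delta^x=\frac94>0,\qquad \delta^y=\frac52-\frac{1746+2000}{2001}>0 .
\]
Suppose that $w_k=((z_k,0),0,1)$. Then $\nabla_xL_\beta(w_k)=(\nabla h(z_k),0)$,
so $d_k^x=(\Delta z_k,0)$ by \eqref{Bk}. The unit step is accepted by the first
estimate in the proof of Lemma \ref{lemG}, because $\gamma/\nu=1$. Next
$u_k=p_k=d_k^y=v_k=0$, so $w_{k+1}=((z_{k+1},0),0,1)$. The run started at
$((z_0,0),0,1)$ is therefore bounded and does not converge. Finally, $H_k^x$,
$H_k^y$ and $\nabla^2f(x_k)$ tend to $0$, and $\nabla^2g=0$.
\end{proof}

\section{Conclusions}\label{sec6}
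The strong convergence of HAP-PRS-SQP and its rates follow from the two
estimates \eqref{G} and \eqref{T}. The signs of the dual stepsizes matter only
in the proof of the second. The KL property may be imposed on $\hat L_\beta$,
$L_\beta$ or $F$ at a single cluster point, but it is not enough to impose it on
$f$ and $g$ separately.

\end{document}
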